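# Plain Newton methods for generalized Nash equilibrium problems: quadratic convergence and equilibrium selection

Claude

*Autonomous unpublished manuscript*

**Abstract** When players share a constraint, the KKT system of a generalized Nash equilibrium problem typically has nonisolated solutions with singular Jacobians. It is therefore reduced or regularized before Newton's method is applied. We study what happens if this is not done. With the Fischer–Burmeister function, Newton's method converges locally and Q-quadratically to every regular solution at which each constraint has at most one positive multiplier. Such solutions are generically regular, even when they are nonisolated and degenerate. With full steps, no other solution can be a limit unless two multipliers become exactly equal. Under compactness and regularity assumptions we also prove convergence from remote starting points. For short steps, the positive multiplier goes to the player whose initial multiplier was largest. For one shared constraint, a line search suffices for convergence. We identify the property of the complementarity function that causes this selection and apply the results to internet switching.

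**Keywords** Generalized Nash equilibrium · Fischer–Burmeister function · Nonisolated solution · Quadratic convergence · Equilibrium selection

**Mathematics Subject Classification** 90C33 · 91A10 · 49M15 · 65H10

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with $N$ players. Player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$, and $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ collects all choices. There are $m$ scalar constraints. Constraint $j$ is imposed on a nonempty set $O_j$ of players, its *owners*, so that player $\nu$ solves

$$\text{minimize}_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g_j(x^\nu,x^{-\nu})\le 0\ \text{ for all } j \text{ with } \nu\in O_j. \tag{1}$$

An equilibrium is a point that solves these $N$ problems simultaneously. A constraint is *shared* if it has at least two owners. Constraints need not be jointly convex, and they may depend on players who do not own them. The setting thus includes what Facchinei, Fischer and Piccialli [8] call the hard case.

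Those authors applied the semismooth Newton method, with the min function, to the players' Karush–Kuhn–Tucker (KKT) conditions. They found that an active shared constraint produces identical rows in the Jacobian and, as a rule, a continuum of solutions. They concluded that the standard method must be replaced. One can impose common multipliers, as in Rosen's normalized equilibrium [15], or use Levenberg–Marquardt regularization.

Later work has followed this conclusion. Fast convergence to nonisolated equilibria has been obtained with projection steps [4] and with linear or quadratic programming subproblems [7,10,13]. It has also been combined with the global convergence of potential reduction [5,6]. The recent analysis of an unregularized method in [3] assumes semistability, which forces the solution to be isolated.

It is remarked in [8] that a different complementarity function would give a different Newton method. We show that this choice is decisive. For the Fischer–Burmeister function [9], the Jacobian is still singular on the continuum of solutions, but the singularity cancels from the Newton direction. Near the continuum, a full step approximately *squares the ratios between the multipliers of each shared constraint*. Call a solution *extreme* if each constraint has at most one positive multiplier. Our results are the following.

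- Newton's method converges Q-quadratically from a full neighborhood of every regular extreme solution (Theorem 1). Regularity of these solutions is generic (Proposition 2). It implies neither isolatedness nor strict complementarity.
- A solution that is not extreme can be a limit only if two multipliers become exactly equal. This holds for all nonsummable step sizes, provided the directions are bounded (Theorem 2). For generic quadratic games with affine constraints and full steps, such ties occur only from a null set of starting points (Corollary 1).
- The selection is governed by an integer attached to the complementarity function. When this integer is one, Newton's method instead converges quadratically to a nearby solution, given strict complementarity and a nonsingularity condition (Theorem 3).
- If the Newton path from a generic starting point leads to a regular solution, the method with short steps converges to it Q-quadratically. Only the owner with the largest initial multiplier can keep a positive one (Theorem 4). The path exists near compact isolated sets of regular solutions, and under $P_0$, compactness and Slater conditions of the type used in [6] (Proposition 3).
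- With one shared constraint, a line search gives Q-quadratic convergence from every starting point whose level set is compact and regular, provided the solutions are coherently oriented (Theorem 5).

The closest earlier results are these. Schiro, Pang and Shanbhag [16] observed that Lemke's method, applied to affine games with shared constraints, finds only solutions that are extreme in our sense. There the reason is that a basis must be nonsingular. Newton-type methods are also known to be attracted to critical solutions [11], but at those solutions the error bound fails and the rate is linear. Theorem 3 is related to the fast convergence of interior-point and stabilized methods under dependent constraints [14,19]. The Newton path and its discretization go back to [1,12,18].

Section 2 fixes the terminology. Section 3 contains the convergence theorems, and Sect. 4 examines their assumptions. Section 5 treats the internet switching model considered in [8].

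We write $JH$ for the Jacobian of a map $H$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb B(z,\delta)$ for a closed ball. "Almost every" refers to Lebesgue measure.

## 2 Basic facts and definitions

The following assumption is in force throughout.

**Smoothness assumption.** All $\theta_\nu$ and $g_j$ have locally Lipschitz continuous second derivatives.

Let $F(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$. Let $e_j^\nu(x)\in\mathbb R^n$ have $\nabla_{x^\nu}g_j(x)$ as its $\nu$-th block and zeros elsewhere. Constraint $j$ has the slack $a_j:=-g_j(x)$ and the multipliers $\lambda_j=(\lambda_j^\nu)_{\nu\in O_j}$. With $z=(x,\lambda)$, the KKT conditions of (1) are

$$L(z):=F(x)+\sum_{j=1}^m\sum_{\nu\in O_j}\lambda_j^\nu e_j^\nu(x)=0,\qquad 0\le\lambda_j^\nu\perp a_j\ge0 . \tag{2}$$

A *solution* always means a solution of (2), and $Z$ is the solution set. If each player's objective and constraint functions are convex in his own variables, the $x$-part of a solution is an equilibrium.

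**Definition 1** At a solution, constraint $j$ is *priced* if $\lambda_j\ne0$, and the owners with $\lambda_j^\nu>0$ are its *payers*. The solution is *extreme* if each constraint has at most one payer. It is *uniform* if, for each constraint, all payers have the same multiplier.

Extreme solutions are uniform, and so are solutions with common multipliers.

A complementarity function $\phi$ vanishes exactly where $a\ge0$, $b\ge0$, $ab=0$. It turns (2) into the square system

$$\Phi(z):=\begin{pmatrix}L(z)\\ (\phi(a_j,\lambda_j^\nu))_{j,\nu}\end{pmatrix}=0 .$$

Unless stated otherwise, $\phi$ is the Fischer–Burmeister function

$$\phi(a,b):=a+b-r,\qquad r:=\sqrt{a^2+b^2}.$$

Then $\Psi:=\frac12\|\Phi\|^2$ is continuously differentiable [2]. Away from the origin we have $\phi_a=(r-a)/r$, $\phi_b=(r-b)/r$ and $\phi=a\phi_a+b\phi_b$. The identity $\phi^2=2(r-a)(r-b)$ shows that

$$\phi(a,b)=c\ne0\quad\Longrightarrow\quad a>c,\quad b>c,\quad (a-c)(b-c)=c^2/2. \tag{3}$$

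Finally, put $W(a,b):=(r-a)(r+b)$. Then

$$0\le W\le4r^2,\qquad W(0,b)=2\max\{b,0\}^2,\qquad q:=\frac{\phi_a}{\phi_b}=\frac{W}{a^2}\ \ \text{ for } a\neq0. \tag{4}$$

## 3 The Newton method: convergence and selection

We first compute the Newton direction. We then determine which solutions attract the iterates and which repel them, and finally consider remote starting points. Conditions that guarantee our hypotheses are given in Sect. 4.

### 3.1 The Newton direction

For $a_j\ne0$, define the *weights* of constraint $j$ by

$$\omega_j=\big(\omega_j^0,(\omega_j^\nu)_{\nu\in O_j}\big):=\frac{\big(a_j^2,\ (W(a_j,\lambda_j^\nu))_{\nu\in O_j}\big)}{a_j^2+\sum_{\nu\in O_j} W(a_j,\lambda_j^\nu)} . \tag{5}$$

They are nonnegative and sum to one. For $a_j=0$ we take the limit as $a_j\uparrow0$. If some $\lambda_j^\nu$ is positive, this limit is again given by (5). Otherwise it is proportional to $(1,(q^\nu)_\nu)$, with $q^\nu=1/2$ for $\lambda_j^\nu<0$ and $q^\nu=2$ for $\lambda_j^\nu=0$. We write $\omega(z)$ for the collection of all weights.

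For any $\omega$, let $E(x,\omega)$ be the $n\times m$ matrix with columns $\sum_{\nu\in O_j}\omega_j^\nu e_j^\nu(x)$. Consider the linear system

$$R(z,\omega)\begin{pmatrix}d_x\\ \tau\end{pmatrix}=\begin{pmatrix}-F(x)\\ g(x)\end{pmatrix},\qquad R(z,\omega):=\begin{pmatrix}J_xL(z)&E(x,\omega)\\-Jg(x)&\operatorname{diag}(\omega_j^0)\end{pmatrix}. \tag{6}$$

If $R(z,\omega(z))$ is nonsingular, we solve (6) with $\omega=\omega(z)$ and put $\hat\lambda_j^\nu:=\tau_j\omega_j^\nu$ and $d(z):=(d_x,\hat\lambda-\lambda)$. In terms of the linearized slacks $\hat a_j:=a_j-\nabla g_j(x)^\top d_x$, this means

$$L(z)+JL(z)d=0,\qquad (\hat a_j,\hat\lambda_j)=\tau_j\big(-\omega_j^0,(\omega_j^\nu)_\nu\big)\quad\text{for all } j. \tag{7}$$

**Lemma 1** *(a) Suppose that no pair $(j,\nu)$ has $a_j=0\le\lambda_j^\nu$. Then $J\Phi(z)$ is nonsingular if and only if $R(z,\omega(z))$ is, and in that case $d(z)=-J\Phi(z)^{-1}\Phi(z)$.*

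*(b) Whenever $d(z)$ is defined, $\nabla\Psi(z)^\top d(z)=-2\Psi(z)$.*

*Proof* Since $\phi=a\phi_a+b\phi_b$, the Newton equation of the pair $(j,\nu)$ reads $\phi_a\hat a_j+\phi_b\hat\lambda_j^\nu=0$. In (a) we have $\phi_b>0$, so this is $\hat\lambda_j^\nu=-q(a_j,\lambda_j^\nu)\hat a_j$. Moreover $\omega_j^0>0$ and $q(a_j,\lambda_j^\nu)=\omega_j^\nu/\omega_j^0$. The solutions of the Newton equation therefore correspond one to one to those of (7), which proves (a).

By continuity, (7) implies the Newton equation of every pair with $(a_j,\lambda_j^\nu)\ne(0,0)$. The remaining pairs contribute neither to $\Psi$ nor to $\nabla\Psi$. This gives (b). □

> **Newton Method**
> $$z^{k+1}:=z^k+t_kd^k,\qquad d^k:=d(z^k),\qquad t_k\in(0,1].$$

By Lemma 1 this is the classical damped Newton method for $\Phi(z)=0$. Our definition only fixes a direction at points where some $g_j(x)$ is exactly zero. The advantage of (6) is that each constraint contributes one row, however many owners it has.

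Let $\mathcal W(z)$ be the set of all limits of the weights as the slacks and multipliers tend to their values at $z$.

**Definition 2** A point $z$ is *regular* if $R(z,\omega)$ is nonsingular for every $\omega\in\mathcal W(z)$.

The map $\mathcal W$ is bounded and has a closed graph. Hence the regular points form an open set, and $R(z,\omega(z))^{-1}$ and $d(z)$ are bounded on its compact subsets.

A *selection* $\pi$ assigns to each $j$ an element $\pi(j)\in O_j\cup\{0\}$. With $I:=\{j:\pi(j)\ne0\}$, put

$$D_\pi(z):=\det\begin{pmatrix}J_xL(z)&(e_j^{\pi(j)}(x))_{j\in I}\\-Jg_I(x)&0\end{pmatrix}.$$

The determinant is linear in each column, so

$$\det R(z,\omega)=\sum_\pi D_\pi(z)\prod_{j=1}^m\omega_j^{\pi(j)} . \tag{8}$$

At a solution, call $\pi$ *relevant* if $\pi(j)=0$ for every inactive constraint and $\pi(j)$ is a payer for every priced constraint. By (4) and (5), only relevant selections contribute to (8) when $\omega\in\mathcal W(z)$.

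**Definition 3** A solution is *coherently oriented* if the determinants $D_\pi$ of all relevant selections have the same nonzero sign.

By (8), a coherently oriented solution is regular.

### 3.2 Solutions that attract

For a uniform solution $\bar z$, let $\mathcal T(\bar z)$ be the subspace of all $z$ with $\lambda_j^\nu=\lambda_j^\mu$ whenever $\nu$ and $\mu$ are both payers of $j$ at $\bar z$. Equal multipliers receive equal weights, so the method leaves $\mathcal T(\bar z)$ invariant. If $\bar z$ is extreme, $\mathcal T(\bar z)$ is the whole space.

**Theorem 1** *Let $\bar z$ be a regular uniform solution. There are $C,\delta>0$ such that*

$$\|z+d(z)-\bar z\|\le C\|z-\bar z\|^2\qquad\text{for all } z\in\mathcal T(\bar z)\cap\mathbb B(\bar z,\delta).$$

*In particular, if $\bar z$ is extreme, the method with full steps converges Q-quadratically to $\bar z$ from every sufficiently close starting point.*

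*Proof* Let $\varepsilon:=\|z-\bar z\|$ and $\omega:=\omega(z)$. We claim that for each $j$ there is a number $\bar\tau_j$ with

$$\bar\tau_j\big(-\omega_j^0,(\omega_j^\nu)_\nu\big)=(\bar a_j,\bar\lambda_j)+O(\varepsilon^2). \tag{9}$$

If $\bar a_j=0$ and $\bar\lambda_j=0$, take $\bar\tau_j=0$.

If $\bar a_j>0$, then $r-a=b^2/(r+a)=O(\varepsilon^2)$ for each owner. Hence $\omega_j=(1,0)+O(\varepsilon^2)$, and we take $\bar\tau_j=-\bar a_j$.

If $\bar\lambda_j\ne0$, then $a_j^2=O(\varepsilon^2)$, and (4) gives $W(a_j,\lambda_j^\nu)=O(\varepsilon^2)$ for every owner who is not a payer. For the payers, the numbers $W(a_j,\lambda_j^\nu)$ are equal and bounded away from zero. Since $\bar z$ is uniform, (9) holds with $\bar\tau_j=\sum_\nu\bar\lambda_j^\nu$.

Taylor's formula gives

$$F(x)+J_xL(z)(\bar x-x)+\sum_{j,\nu}\bar\lambda_j^\nu e_j^\nu(x)=L(z)+JL(z)(\bar z-z)=O(\varepsilon^2)$$

and $a_j-\nabla g_j(x)^\top(\bar x-x)=\bar a_j+O(\varepsilon^2)$. Together with (9), this shows that $(\bar x-x,\bar\tau)$ solves (6) up to an error $O(\varepsilon^2)$. As $R(z,\omega)^{-1}$ is bounded, $x+d_x=\bar x+O(\varepsilon^2)$ and $\tau=\bar\tau+O(\varepsilon^2)$. Using (9) once more, we get $\hat\lambda=\bar\lambda+O(\varepsilon^2)$. □

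We always choose $\delta$ with $C\delta\le1/2$. Then, for the same points $z$,

$$\|z+td(z)-\bar z\|\le(1-t/2)\|z-\bar z\|\qquad\text{for all } t\in[0,1]. \tag{10}$$

*Remark 1* Let $\bar z$ be regular and extreme, let all active constraints be priced, and let one of them be shared. Strict complementarity then fails for its other owners. Giving one of them a small positive multiplier and applying the implicit function theorem yields a curve of solutions that ends at $\bar z$. Along this curve two rows of the Newton equation coincide. So $\bar z$ is degenerate, singular and nonisolated, and the iterates nevertheless converge to this particular solution.

### 3.3 Solutions that repel, and the role of the complementarity function

To see what causes the selection, we now admit other complementarity functions.

**Definition 4** A complementarity function $\phi$ has *order* $p\in\{1,2,\dots\}$ if it is real analytic near the half-line $\{a=0,\ b>0\}$, if $\phi_a\ne0$ there, and if

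$$\phi_b/\phi_a=a^pH(a,b)$$

with $H$ analytic and $H(0,b)\ne0$ for all $b>0$.

The Fischer–Burmeister function has order 2, with $H=1/W$. More generally, let $\phi=b\,\psi(a/b)$ be positively homogeneous, with $\psi$ analytic at zero and $\psi'(0)\neq0$. Then $\phi_b=\psi(s)-s\psi'(s)=O(s^2)$, where $s=a/b$. So $\phi$ either has an order $p\ge2$ or, like the min function, does not depend on $b$ near the half-line. The function $e^b(a+b-r)$ has order 1, with $H(0,b)=1$.

Let $\phi$ have order $p$. Put $T:=\phi/\phi_a$, $U:=\phi_b/\phi_a$ and $\kappa(b):=\int_1^bH(0,s)\,ds$. Differentiation gives $T_b=UT_a-TU_a$. Since $T=a+O(a^2)$, it follows that $T_b=a^p\big((1-p)H(0,b)+O(a)\big)$. Thus, for $b$ in a compact subinterval of $(0,\infty)$ and small $|a|$,

$$T(a,b)=T(a,1)+a^pK(a,b),\qquad K(0,b)=(1-p)\kappa(b), \tag{11}$$

with $K$ analytic.

Let $d_j^\nu$ denote the component of $d$ that belongs to $\lambda_j^\nu$. For small $a_j\neq0$, the Newton equations of the owners whose multipliers lie in this interval hold if and only if, for some $\xi_j$,

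$$\nabla g_j(x)^\top d_x=T(a_j,1)+a_j^p\xi_j,\qquad K(a_j,\lambda_j^\nu)+H(a_j,\lambda_j^\nu)\,d_j^\nu=\xi_j . \tag{12}$$

For $a_j=0$, (12) still implies these Newton equations, and we require a Newton direction to satisfy it. For the Fischer–Burmeister function this agrees with Sect. 3.1 by continuity.

**Theorem 2** *Let $\phi$ have order $p\ge2$. Let $z^{k+1}=z^k+t_kd^k$ with Newton directions $d^k$, $t_k\in(0,1]$ and $\sum_kt_k=\infty$. Suppose that $g_j(x^k)\to0$, that the multipliers of two owners of $j$ converge to positive limits, and that the two corresponding components of $d^k$ are bounded. Then these two multipliers are exactly equal for all large $k$.*

The boundedness assumption holds automatically if $\inf_k t_k>0$. For the Fischer–Burmeister function it also holds if $z^k$ converges to a regular point.

*Proof* Fix a compact interval in $(0,\infty)$ that contains $1$ and both limits in its interior. Let $k$ be large, and write $a$, $b_1$, $b_2$, $t$, $\xi$ for the slack, the two multipliers, the step size and the number in (12). The numbers $\xi$ are bounded.

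By (12), the new multipliers are $b_i+s_i$, where

$$s_i=tG(b_i),\qquad G(b):=\frac{\xi-K(a,b)}{H(a,b)} .$$

Put $\Gamma_k:=\kappa(b_1)-\kappa(b_2)$. Since $\kappa'\ne0$, we have $|b_1-b_2|=O(|\Gamma_k|)$. Hence

$$s_i=O(t),\qquad s_1-s_2=O(t|\Gamma_k|),\qquad s_i\to0,$$

the last because the multipliers converge.

By (11), $\kappa'(b)G(b)=\xi+(p-1)\kappa(b)+aG_1(b)$, where $G_1'$ is bounded uniformly in $k$. Also $\kappa(b+s)=\kappa(b)+\kappa'(b)s+s^2G_2(b,s)$ with $G_2$ smooth. Therefore

$$\Gamma_{k+1}=(1+(p-1)t)\Gamma_k+ta\,[G_1(b_1)-G_1(b_2)]+[s_1^2G_2(b_1,s_1)-s_2^2G_2(b_2,s_2)].$$

The second term is $O(|a|\,t|\Gamma_k|)$, and the third is $O((|s_1|+|s_2|)\,t|\Gamma_k|)$. Both are $o(t|\Gamma_k|)$. Thus $|\Gamma_{k+1}|\ge(1+t_k/2)|\Gamma_k|$ for all large $k$. Since $\Gamma_k$ is bounded and $\sum t_k=\infty$, we must have $\Gamma_k=0$ for these $k$. □

For quadratic games we can show that ties are exceptional.

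**Corollary 1** *Let $F$ and $g$ be affine, let $JF$ be nonsingular, and let no $g_j$ vanish at the zero of $F$. For almost every $z^0$, the Fischer–Burmeister method with full steps meets only nonsingular Jacobians, and if it converges, its limit is an extreme solution.*

*Proof* Index the pairs $(j,\nu)$ by $i$. Each affine space $\{L=v\}$ is parametrized by $\lambda$. On it the slacks are $a=\alpha(v)+M\lambda$, with a fixed square matrix $M$ and an affine map $\alpha$. No component of $\alpha(v)$ vanishes for $v=0$, and hence the same is true for almost every $v$. Fix any $v$ with this property.

A full step maps $\{L=v\}$ into $\{L=0\}$. It is the composition of

$$\lambda\mapsto Q:=\operatorname{diag}(q(a_i,\lambda_i))\qquad\text{and}\qquad Q\mapsto\hat\lambda=-(\mathbf I+QM)^{-1}Q\alpha(0).$$

The differential of $q$ is $\phi\,(a\,db-b\,da)/(r(r-b)^2)$. Where all $a_i\lambda_i\ne0$, the Jacobian determinant of the first map is therefore a nonzero multiple of $\det(\operatorname{diag}(a)-\operatorname{diag}(\lambda)M)$. This polynomial does not vanish at $\lambda=0$. The second map is rational, and its Jacobian at $Q=0$ is $-\operatorname{diag}(\alpha(0))$.

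Both maps are thus local diffeomorphisms on open sets of full measure, and preimages of null sets are null. By induction and Fubini's theorem, for almost every $z^0$ no iterate has a zero slack, a singular Jacobian or two equal multipliers. If such a sequence converges, then $\Phi(z^k)=-J\Phi(z^k)d^k\to0$. The limit is a solution, and it is extreme by Theorem 2. □

Functions of order one behave differently: they make no selection.

**Theorem 3** *Let $\phi$ have order 1, and let it be $C^2$ with $\phi_b\ne0$ near the half-line $\{a>0,\ b=0\}$. Let $\bar z$ be a solution at which all multipliers of active constraints are positive. Put $\bar\omega_j:=(0,(1/H(0,\bar\lambda_j^\nu))_\nu)$ for active constraints and $\bar\omega_j:=(1,0)$ for the others. Suppose that $R(\bar z,\bar\omega)$ is nonsingular. Then, from every $z^0$ close to $\bar z$, Newton's method with full steps converges Q-quadratically to a solution at distance $O(\|\Phi(z^0)\|)$ from $z^0$.*

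*Proof* Take the linearization of $L=0$, the Newton equations of the inactive constraints, and (12) for the active ones. They form a square linear system in $(d,\xi)$ whose matrix is continuous in $z$. At $\bar z$, the homogeneous system gives $d_j^\nu=0$ for inactive constraints and $d_j^\nu=\xi_j\bar\omega_j^\nu$ for active ones. Since $R(\bar z,\bar\omega)$ is nonsingular, it has only the zero solution.

Because $p=1$, (11) gives $K=O(|a_j|)$. Also $T(a_j,1)=O(|a_j|)$, and $|a_j|=O(\|\Phi(z)\|)$ for active $j$. Hence $\|d\|=O(\|\Phi(z)\|)$ near $\bar z$. There $J\Phi$ is Lipschitz continuous, so $\|\Phi(z+d)\|=O(\|\Phi(z)\|^2)$.

Summing the steps shows that the iterates stay near $\bar z$ and converge to a solution $z^*$, with $\|z^k-z^*\|=O(\|\Phi(z^k)\|)$. Since also $\|\Phi(z^k)\|=O(\|z^k-z^*\|)$, the rate is Q-quadratic. □

For $\phi=e^b(a+b-r)$ all owners have the same weight. The hypothesis is then the nonsingularity of the common-multiplier matrix of [8, Sect. 3.2], evaluated at a solution that need not have common multipliers.

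### 3.4 Remote starting points

We return to the Fischer–Burmeister function. Call $z^0$ *admissible* if none of its slacks or multipliers is zero and if, for each $j$, exactly one owner $\sigma(j)$ has the largest multiplier. Almost every point is admissible when the sets $\{g_j=0\}$ are null.

The *Newton path* from $z^0$ is the curve $z(\beta)$, with $\beta$ decreasing from $1$, that satisfies $z(1)=z^0$ and

$$\Phi(z(\beta))=\beta\,\Phi(z^0),\qquad J\Phi(z(\beta))\text{ nonsingular}.$$

Let $c_j^\nu$ be the $\phi$-components of $\Phi(z^0)$. They are nonzero. Since $\phi(a,\cdot)$ is strictly increasing for $a\ne0$, we have $c_j^{\sigma(j)}>c_j^\nu$ for $\nu\ne\sigma(j)$. Applied to the owner $\sigma(j)$, (3) gives $a_j>\beta c_j^{\sigma(j)}$ along the path. Applied to any other owner, it then gives

$$0<\lambda_j^\nu-\beta c_j^\nu=\frac{(\beta c_j^\nu)^2}{2(a_j-\beta c_j^\nu)}\le\frac{\beta\,(c_j^\nu)^2}{2\,(c_j^{\sigma(j)}-c_j^\nu)} . \tag{13}$$

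**Theorem 4** *Let $z^0$ be admissible. Suppose that its Newton path exists on $(0,1]$ and has an accumulation point $\bar z$ as $\beta\to0$. Then $\bar z$ is an extreme solution, and $\sigma(j)$ is the only possible payer of constraint $j$. If $\bar z$ is regular, then for every sufficiently small $\Delta>0$ the method with*

$$t_k:=\min\{1,\ \Delta/\|d^k\|\}$$

*converges from $z^0$ to $\bar z$, eventually takes full steps, and has a Q-quadratic rate.*

*Proof* The first assertion follows from (13).

Let $\bar z$ be regular, and choose $\beta_1>0$ such that $z(\beta_1)$ lies in the interior of the ball of Theorem 1. Near the arc from $z^0$ to $z(\beta_1)$ no $\phi$-component vanishes. There $d=-J\Phi^{-1}\Phi$ is Lipschitz continuous and bounded away from zero. Since $z'(\beta)=-d(z(\beta))/\beta$, the arc is an integral curve of $d/\|d\|$.

For small $\Delta$, the iteration near the arc is Euler's method for this field with step length $\Delta$. By the convergence of Euler's method, some iterate lies in the ball. In the ball $d$ is bounded, so $t_k$ is bounded away from zero, and (10) gives $z^k\to\bar z$. Then $d^k\to0$, so $t_k=1$ eventually, and Theorem 1 gives the rate. □

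If only one constraint is shared, short steps and admissibility can be dispensed with. We combine Goldstein's rule with a nonmonotone test for the full step. Fix $\gamma\in(0,1/2)$ and put $\rho_0:=\Psi(z^0)$.

> **Line search** Stop if $\Psi(z^k)=0$. If $\Psi(z^k+d^k)\le(1-2\gamma)\rho_k$, set $t_k:=1$ and $\rho_{k+1}:=(1-2\gamma)\rho_k$. Otherwise set $\rho_{k+1}:=\rho_k$ and choose $t_k\in(0,1)$ with
> $$\gamma\le\frac{\Psi(z^k)-\Psi(z^k+t_kd^k)}{2t_k\Psi(z^k)}\le1-\gamma. \tag{14}$$

By induction, $\Psi(z^k)\le\rho_k$. If the full step is rejected, the quotient in (14) is therefore below $\gamma$ at $t=1$. By Lemma 1 it tends to $1$ as $t\to0$. So a suitable $t_k$ exists.

**Theorem 5** *Suppose that only constraint 1 is shared. Let the level set $\{\Psi\le\Psi(z^0)\}$ be compact and consist of regular points, and let all solutions be coherently oriented. Then the method with the line search either stops at a solution or converges Q-quadratically, eventually with full steps, to a uniform solution. The limit is extreme unless two multipliers of constraint 1 are exactly equal for all large $k$.*

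*Proof* Assume that the method does not stop. The iterates stay in the level set, so the directions are bounded.

*Step 1: $\Psi(z^k)\to0$ and $\sum t_k=\infty$.* This is clear if infinitely many steps are full. Otherwise (14) holds for all large $k$. If $\Psi(z^k)$ had a positive limit, the left inequality would give $t_k\to0$. By the uniform continuity of $\nabla\Psi$ on compact sets, the quotient would then tend to $1$, contradicting the right inequality. So $\Psi(z^k)\to0$. The right inequality also gives $\Psi(z^{k+1})\ge(1-2t_k)\Psi(z^k)$, which forces $\sum t_k=\infty$.

*Step 2: some accumulation point $\bar z$ is uniform, and $z^k\in\mathcal T(\bar z)$ for large $k$.* All accumulation points are solutions. If one of them is extreme, we are done. Otherwise constraint 1 is priced at all of them. Its slack $a$ then tends to zero, and its largest multiplier $b$ is eventually bounded below by a positive constant.

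We first show that $\tau_1$ is eventually bounded below by a positive constant too. Let $(z,\omega)$ be an accumulation point of $(z^k,\omega(z^k))$, so that $\omega\in\mathcal W(z)$. Write $R_j(\omega_j)$ for column $n+j$ of $R(z,\omega)$, which is linear in $\omega_j$. Since $z$ is a solution, the right-hand side of (6) equals $\sum_jR_j(-a_j,\lambda_j)$. For $j\ge2$ there is one owner, and $(-a_j,\lambda_j)$ is a multiple of $\omega_j$. Cramer's rule gives

$$\tau_1=\frac{\det R\big(z,((0,\lambda_1),\omega_2,\dots,\omega_m)\big)}{\det R(z,\omega)} .$$

This is positive by (8) and coherent orientation. The lower bound follows by compactness.

The multipliers of constraint 1 are therefore updated by

$$\lambda_1^\nu\mapsto(1-t_k)\lambda_1^\nu+t_k\zeta_kW(a,\lambda_1^\nu),$$

where $\zeta_k$ does not depend on $\nu$ and lies between two positive constants. Fix a large $k$, an owner who has the multiplier $b$, and any other owner $\nu$. The ratio $y:=\lambda_1^\nu/b$ satisfies $-o(1)\le y\le1$. After the step, the ratio of their multipliers is

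$$y^+=(1-\vartheta_k)y+\vartheta_k\frac{W(a,yb)}{W(a,b)},\qquad \vartheta_k:=\frac{t_k\zeta_kW(a,b)}{(1-t_k)b+t_k\zeta_kW(a,b)}\in[ct_k,1],$$

with a constant $c>0$.

We have $W(a,yb)/W(a,b)=y^2+o(1)(1-y)$. For $y\le1/2$ this follows from (4) and continuity. For $y\ge1/2$ it holds because $W(a,yb)/W(a,b)-y^2$ is smooth and vanishes both for $a=0$ and for $y=1$. Consequently

$$1-y^+=(1-y)\big(1+\vartheta_k(y+o(1))\big). \tag{15}$$

In particular, the set of owners with the largest multiplier is eventually constant.

Let $\nu$ be outside this set, let $\eta>0$ be small, and let $k$ be large. While $y\ge\eta$, (15) multiplies $1-y>0$ by at least $1+c\eta t_k/2$. By Step 1 this cannot continue forever. If $y<\eta$, then $y^+\le2\eta$. Thus $y\le2\eta$ eventually, and so $y\to0$. Every accumulation point therefore has the required properties.

*Step 3: convergence.* Some iterate lies in $\mathcal T(\bar z)\cap\mathbb B(\bar z,\delta)$. By (10) and Step 1, $z^k\to\bar z$. Theorem 1 gives $\Psi(z^k+d^k)=O(\|z^k-\bar z\|^4)$, so infinitely many steps are full. After $l$ full steps inside the ball we have $C\|z^k-\bar z\|\le2^{-2^l}$, whereas $\rho_k$ is a fixed multiple of $(1-2\gamma)^l$. For large $l$ the full step is therefore always accepted. The rate follows from Theorem 1, and the last assertion from $z^k\in\mathcal T(\bar z)$. □

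*Example 1* In [8, Example 1], two players minimize $(x^1-1)^2$ and $(x^2-\frac12)^2$ and share the constraint $x^1+x^2\le1$. The solutions are

$$x=(\alpha,1-\alpha),\qquad \lambda=(2-2\alpha,\,2\alpha-1),\qquad \alpha\in[\tfrac12,1].$$

The three determinants $D_\pi$ are $4$, $2$ and $2$, so every point is regular and every solution is coherently oriented. On a level set, $a=(\lambda^1+\lambda^2)/2+O(1)$ and both numbers $\min\{a,\lambda^\nu\}$ are bounded. Hence all level sets are compact, and Theorem 5 applies to every starting point. Unless it stops, the method converges quadratically to an endpoint of the segment or, after an exact tie, to the normalized equilibrium $\alpha=3/4$.

Now add the private constraints $x^1\ge5/8$ and $x^2\ge1/8$. At every solution, both multipliers of the shared constraint are at least $1/4$. By Corollary 1, the full-step sequence $\{z^k\}$ fails to converge from almost every starting point, although the game is strongly monotone and jointly convex. This statement concerns the pair $(x^k,\lambda^k)$. Section 5 shows that $x^k$ can converge while multipliers diverge.

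## 4 The Newton method: discussion of the assumptions

### 4.1 Regularity

If no constraint is shared, coherent orientation is Robinson's strong regularity [8, Theorem 6]. In general, Definition 3 applies the same sign test to matrices in which no constraint is repeated.

Write $D_0=\det J_xL$ for the determinant of the selection $\pi\equiv0$. We say that the *$P_0$-condition* holds at $z$ if $D_0(z)\ne0$ and $D_0(z)D_\pi(z)\ge0$ for all $\pi$.

By Schur's formula, the quotients $D_\pi/D_0$ are principal minors of the matrix with entries $\nabla g_j^\top(J_xL)^{-1}e_i^\mu$, whose rows are indexed by $(j,\nu)$ and columns by $(i,\mu)$. Its other principal minors contain repeated rows and vanish. So the condition says that $J_xL$ is nonsingular and that this matrix is a $P_0$-matrix. This is the hypothesis used in [6].

**Proposition 1** *Let the $P_0$-condition hold at $z$. Suppose that $D_\pi(z)\ne0$ for every $\pi$ such that $\pi(j)=0$ whenever $g_j(x)\neq0$. Then $z$ is regular.*

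*Proof* Let $\omega\in\mathcal W(z)$. No two terms of (8) have opposite signs. If $g_j(x)\ne0$, then $\omega_j^0>0$, and we put $\pi(j):=0$. For the other $j$ we choose any $\pi(j)$ with positive weight. The term of this selection is nonzero. □

Theorems 1 and 4 need regularity only at the limit, and there it is generic. Related results for normalized equilibria are proved in [17].

**Proposition 2** *Replace $\theta_\nu$ by $\theta_\nu+(v^\nu)^\top x^\nu$ and $g_j$ by $g_j+s_j$. For almost every $(v,s)\in\mathbb R^{n+m}$, the uniform solutions are at most countable in number and are all regular.*

*Proof* Fix a set $I$ of constraints and nonempty sets $P_j\subseteq O_j$ for $j\in I$. There are finitely many such choices. A uniform solution with priced constraints $I$ and payers $P_j$ solves the square $C^1$ system

$$F(x)+\sum_{j\in I}\frac{\tau_j}{|P_j|}\sum_{\nu\in P_j}e_j^\nu(x)=-v,\qquad -g_I(x)=s_I .$$

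By Sard's theorem, for almost every $(v,s_I)$ all its solutions have a nonsingular Jacobian, and so there are at most countably many. For almost every choice of the remaining $s_j$, no constraint outside $I$ is active at any of them. At the uniform solution, $\mathcal W$ then has a single element $\omega$, and $\det R(z,\omega)$ is the determinant of that Jacobian. □

The perturbation $s_j$ is the same for all owners, so shared constraints remain shared. For a generic game, Theorem 2 thus leaves at most countably many possible limits, however large the solution set is.

### 4.2 Existence of the Newton path

**Proposition 3** *Let $z^0$ be admissible. In each of the following cases its Newton path exists on $(0,1]$ and is bounded.*

*(a) The set $Z_0\subseteq Z$ is compact, open in $Z$, and consists of regular points, and $z^0$ is sufficiently close to $Z_0$. In this case the accumulation points of the path as $\beta\to0$ lie in $Z_0$.*

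*(b) The set $X:=\{x:g(x)\le0\}$ is compact, the $P_0$-condition holds whenever $g(x)<0$ and $\lambda>0$, and each $g_j$ is convex in $x^{\sigma(j)}$. There is $\eta>0$ such that, for every $x\in X$ and every $\nu$, some $y^\nu$ satisfies*

$$g_j(y^\nu,x^{-\nu})\le-\eta\quad\text{for all } j \text{ with }\sigma(j)=\nu .$$

*Finally, $g(x^0)<0$ and all initial multipliers lie in $(0,\eta]$.*

*Proof* The path solves $z'=J\Phi(z)^{-1}\Phi(z^0)$ on the open set where no $\phi$-component vanishes and $J\Phi$ is nonsingular. By Lemma 1 and the continuation theorem for differential equations, it suffices to show that the path is bounded and that its accumulation points with $\beta>0$ are regular.

(a) Choose a compact neighborhood $\Omega$ of $Z_0$ that consists of regular points and contains no other solution. Let $z^0\in\Omega$ satisfy $\|\Phi(z^0)\|<\min_{\partial\Omega}\|\Phi\|$. Since $\|\Phi\|$ decreases along the path, the path stays in $\Omega$.

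(b) We have $0<c_j^\nu<\eta$. By (3), all slacks and multipliers are positive on the path and at its accumulation points with $\beta>0$. These points are regular by Proposition 1, and their $x$-parts lie in $X$.

Suppose that $\|\lambda\|\to\infty$ along a sequence on the path. We may assume that $x\to x_*$, $\beta\to\beta_*$, and that $\lambda/\|\lambda\|$ converges. By (13), only the components $\mu_j:=\lim\lambda_j^{\sigma(j)}/\|\lambda\|$ can be nonzero. Dividing $L(z)=\beta L(z^0)$ by $\|\lambda\|$ gives $\sum_j\mu_je_j^{\sigma(j)}(x_*)=0$. If $\mu_j>0$, then (3) gives $g_j(x_*)=-\beta_*c_j^{\sigma(j)}>-\eta$.

Choose a player $\nu=\sigma(j)$ with $\mu_j>0$. Then $x_*^\nu$ is a stationary point, and hence a minimizer, of the convex function $\sum_{\sigma(i)=\nu}\mu_ig_i(\cdot,x_*^{-\nu})$. The point $y^\nu$ gives a smaller value, which is a contradiction. □

In case (a), Theorem 4 applies without further assumptions. Case (b) allows every strictly feasible $x^0$, and there Theorem 4 gives quadratic convergence as soon as the extreme solutions are regular.

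## 5 Application to internet switching

We consider the model with a security margin from [8, Sect. 5.2]. There are $N\ge2$ users. With $S:=\sum_\nu x^\nu$, user $\nu$ solves

$$\text{minimize}_{x^\nu}\ -\frac{x^\nu}{S}\Big(1-\frac SB\Big)\quad\text{subject to}\quad x^\nu\ge l_\nu,\quad S\le\bar B .$$

Let $\mu^\nu$ and $\lambda^\nu$ be the multipliers of these two constraints. Put $u:=\bar B(1-\bar B/B)$ and assume

$$0<l_\nu<u\ \text{ for all }\nu,\qquad \sum_\nu l_\nu<\bar B<Nu .$$

The data are smooth near the feasible set, which is all that we use. We have

$$F_\nu(x)=\frac{x^\nu-S(1-S/B)}{S^2}.$$

At an equilibrium with $S<\bar B$, all $F_\nu$ would be nonnegative. Summing would give $1\ge N(1-S/B)$, which contradicts $\bar B<Nu$. The equilibria therefore form the polytope

$$P=\{x:\ S=\bar B,\ \ l_\nu\le x^\nu\le u\ \text{ for all }\nu\}.$$

Call user $\nu$ *marginal* at $x\in P$ if $l_\nu<x^\nu<u$. The vertices of $P$ are the points with at most one marginal user.

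**Theorem 6** *(a) Suppose that $\bar B-(N-1)u>l_\nu$ for all $\nu$. From every admissible point sufficiently close to $Z$, the method of Theorem 4 with small $\Delta$ converges Q-quadratically. In the limit, the user with the largest initial $\lambda^\nu$ sends $\bar B-(N-1)u$ and all others send $u$.*

*(b) Let $\bar x\in P$ have exactly one marginal user. From a nonempty open set of starting points, full steps give $x^k\to\bar x$ R-quadratically. Along these sequences, the multipliers of users with $\bar x^\nu=l_\nu$ tend to infinity.*

*(c) If full steps give $x^k\to\bar x\in P$ and $\bar x$ is not a vertex, then two of the multipliers $\lambda^\nu$ are exactly equal for all large $k$.*

*Proof* Each row of $JF$ differs from the corresponding row of $S^{-2}\mathbf I$ by a multiple of $\mathbf 1^\top=(1,\dots,1)$. Row operations therefore give, for every unit vector $\mathbf e_\nu$,

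$$\det\begin{pmatrix}JF(x)&\mathbf e_\nu\\-\mathbf 1^\top&0\end{pmatrix}=S^{2-2N}>0. \tag{16}$$

(a) No lower bound is active on $P$, so $\lambda^\nu=(u-x^\nu)/\bar B^2$. Hence $Z$ is compact, and the shared constraint is priced at every solution. By (16), all solutions are coherently oriented. Proposition 3(a) and Theorem 4 give the assertion.

(b) Let $i$ be the marginal user and $\bar\ell:=-F_i(\bar x)>0$. Let $I_-$ and $I_+$ be the sets of users with $\bar x^\nu=l_\nu$ and $\bar x^\nu=u$. Define $\mathcal N_\varepsilon$ by the conditions

$$\|x-\bar x\|\le\varepsilon,\quad|\lambda^i-\bar\ell|\le\varepsilon,\quad|\lambda^\nu|\le\varepsilon\ \ (\nu\in I_+),\quad|\mu^\nu|\le\varepsilon\ \ (\nu\notin I_-),$$

$$\lambda^\nu\ge1/\varepsilon,\quad\mu^\nu\ge\lambda^\nu/2\quad(\nu\in I_-).$$

This set has interior points. It suffices to show that, for some $C$ and all small $\varepsilon$, a full step maps $\mathcal N_\varepsilon$ into $\mathcal N_{C\varepsilon^2}$.

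Write $a:=\bar B-S$, $W_\nu:=W(a,\lambda^\nu)$, $\hat x:=x+d_x$, $\hat F:=F(x)+JF(x)d_x$ and $\ell:=\hat\lambda^i$. By (7), $\hat\lambda^\nu=\ell W_\nu/W_i$ and $\hat\mu^\nu=\hat F_\nu+\hat\lambda^\nu$. The remaining equations of (7) are

$$\bar B-\mathbf 1^\top\hat x=-\frac{a^2\ell}{W_i},\qquad \hat x^\nu-l_\nu=-\frac{(x^\nu-l_\nu)^2\,\hat\mu^\nu}{W(x^\nu-l_\nu,\mu^\nu)}\quad(\nu\in I_-),$$

$$\hat\mu^\nu=-q(x^\nu-l_\nu,\mu^\nu)(\hat x^\nu-l_\nu)\quad(\nu\notin I_-).$$

Here $W_i$ lies between two positive constants, the values of $q$ are $O(\varepsilon^2)$, and $W_\nu=O(\varepsilon^2)$ for $\nu\in I_+$. For $\nu\in I_-$ we have

$$(\lambda^\nu)^2\le W_\nu\le3(\lambda^\nu)^2,\qquad W(x^\nu-l_\nu,\mu^\nu)\ge(\lambda^\nu)^2/4 .$$

As a linear system in $(\hat x,\ell)$, the equations therefore differ by $O(\varepsilon^2)$ in their coefficients from

$$\mathbf 1^\top\hat x=\bar B,\qquad\hat x^\nu=l_\nu\ \ (\nu\in I_-),\qquad\hat F_\nu=0\ \ (\nu\in I_+),\qquad\hat F_i+\ell=0 .$$

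This system is uniformly nonsingular, because $JF(x)h=S^{-2}h$ whenever $\mathbf 1^\top h=0$. The point $(\bar x,\bar\ell)$ solves it up to $O(\varepsilon^2)$. Hence $(\hat x,\ell)=(\bar x,\bar\ell)+O(\varepsilon^2)$.

It follows that $\hat\lambda^\nu=O(\varepsilon^2)$ on $I_+$ and $\hat\mu^\nu=O(\varepsilon^2)$ outside $I_-$. On $I_-$ we get $\hat\lambda^\nu\ge c/\varepsilon^2$ for some $c>0$, and $\hat\mu^\nu=\hat\lambda^\nu+O(1)$. This proves the inclusion.

(c) At least two users are marginal. Take one of them, and let $a_k$, $\mu_k$, $\lambda_k$ be his slack $x^\nu-l_\nu$ and his multipliers at iteration $k$. The slack has a positive limit, so $\mu_{k+1}=-q(a_k,\mu_k)a_{k+1}\le0$ for large $k$. For $\mu\le0<a$,

$$a\,q(a,\mu)=\frac{a\mu^2}{(r+a)(r+|\mu|)}\le\frac{|\mu|}4 .$$

Thus $\mu_k\to0$. The linearized stationarity condition now gives $\lambda_k\to-F_\nu(\bar x)>0$. Theorem 2, applied to two marginal users, completes the proof. □

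## 6 Conclusions

A shared constraint does not by itself prevent fast convergence of the unmodified Newton method. With the Fischer–Burmeister function, the method converges quadratically to regular solutions at which one player pays for each priced constraint. Under the step conditions of Theorem 2, it converges to a solution with several payers only if their multipliers are exactly tied. Restarting the method from random points should therefore not be read as sampling the equilibrium set. A complementarity function of order one removes this bias locally.

Our regularity conditions are not meant to replace the error bounds used in [7,10], which also cover sources of nonisolatedness other than repeated constraints. All results assume exact arithmetic. In computations, (6) is preferable to the ill-conditioned system with $J\Phi$.

Two questions remain open. We do not know whether Theorem 5 extends to several shared constraints, where the sign of $\tau_j$ is no longer determined by our argument. Nor do we know how far the convergence with unbounded multipliers in Theorem 6(b) extends beyond a single capacity constraint.
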